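# The Hardness of Interventions and the Cost of Causal Inference

Claude

*Autonomous unpublished manuscript*

Eberhardt and Scheines showed that one experiment with 'soft' interventions identifies a causally sufficient structure. They left open how large its sample must be and when it tolerates latent variables. We address both questions for acyclic systems of finite-valued variables and interventions that transform a variable's value by a known random rule. A linear condition decides whether one experiment suffices under arbitrary confounding. When it holds, one number $H\in(0,1]$, the *hardness* of the interventions, governs the cost. With $N$ variables, at most $d$ parents each, and direct effects of at least $\delta$ in every context, the optimal sample size is $H^{-d}\delta^{-2}\log N$ up to factors polynomial in $d$, provided $\delta$ is small enough in terms of $d$. Moreover, $H=1$ exactly when some lottery over the interventions is a 'hard' intervention. Otherwise the worst-case sample size is exponential in $d$, even without latent variables and with $\delta$ as large as $1/(4d)$.

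**1. Introduction.** Since Fisher (1935), the model experiment has been one in which a chance device takes complete control of the treatment. Actual interventions often achieve less: they shift a variable, or work on only some subjects (Korb et al. 2004). Eberhardt and Scheines (2007) call the first kind 'structural' and the second 'parametric'. They show that, given faithfulness and causal sufficiency, simultaneous parametric interventions reveal the whole graph in one experiment.

They also qualify this result in three ways. The savings in experiments may be lost in sample size. Latent variables sometimes defeat the method, and they offer no general account of when. And although they picture a continuum from soft to hard, they doubt that interventions can be ranked by their power for discovery.

Later work has mostly concerned equivalence classes. Yang, Katcoff, and Uhler (2018) show that, under causal sufficiency and mild conditions on the targets, the two kinds yield the same classes. With latent variables, Kocaoglu et al. (2019) describe what independence and invariance constraints reveal under soft interventions, and Zhou, Elahi, and Kocaoglu (2025) do so for hard ones. Closest to our question about identification, Ansanelli, Wolfe, and Spekkens (2024) determine which structures generate the same sets of distributions under several schemes combining observation with hard interventions. For finite samples, Acharya et al. (2018) study learning and testing with hard interventions. Bello and Honorio (2018) give upper bounds for learning the graph and extend their test for directed paths to imperfect interventions. We know of no earlier matching bounds that say how the cost of discovery depends on the interventions themselves.

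We give such bounds for finite collections of known rules that act on a variable's value. The single experiment often survives the loss of causal sufficiency. But its worst-case sample size is exponential unless the parametric interventions can be mixed into a structural one, and for weak effects we determine the base of the exponential exactly.

**2. Causal Discovery with a Repertoire of Interventions.** A *model* consists of an acyclic graph on $N$ measured variables with values in $A=\{0,\dots,q-1\}$, $q\ge2$, an arbitrary unmeasured exogenous variable $U$, and conditional distributions $p_i(a\mid x_{\mathrm{pa}(i)},U)$. It is *causally sufficient* if $U$ is constant. The value drawn from $p_i$ is the *natural value* of $X_i$. An intervention turns it into a *final value* $x_i$, to which the children of $X_i$ respond (compare Richardson and Robins 2013).

We describe the available interventions by a *repertoire*, the same for every variable:

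- There are finitely many *settings* $s$ and *records* $o$.
- Each record states a final value $v(o)$. It may also state more, such as whether the intervention worked.
- Given setting $s$ and natural value $a$, the record is drawn with fresh randomness from a known distribution $W_s(o\mid a)$.
- One setting, *off*, leaves the value unchanged.

Both of Eberhardt and Scheines's examples, raising an income and inverting a binary variable, act on the natural value in this way. Write $F_s(x\mid a)$ for the probability of final value $x$. A *lottery* is a distribution $\lambda$ over settings. It is *structural* if $\sum_s\lambda_sF_s(x\mid a)$ does not depend on $a$.

Subjects are drawn independently. For each one, a *procedure* chooses settings for all the variables and then sees all the records. Its choices may be random and may depend on earlier subjects. In a *single experiment*, all choices are made before any data are seen.

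Let $m_Y(y\mid x,z)=\mathrm E_U\,p_Y(y\mid x,z,U)$ be the probability that $Y=y$ when its parent $X$ is structurally set to $x$ and its other parents to $z$. Consider the inequality

$$m_Y(y\mid x,z)-m_Y(y\mid x',z)\ \ge\ \delta .$$

- The edge $X\to Y$ has *contextual strength* $\delta$ if this holds for some $x,x',y$ and *some* $z$.
- It has *unanimous strength* $\delta$ if, for some $x,x',y$, it holds for *every* $z$.

The first notion quantifies Woodward's (2003) definition of a direct cause. The second adapts Cartwright's (1979) requirement that a cause raise the probability of its effect in all contexts. We assume throughout that every edge has some positive contextual strength. This assumption takes the place of faithfulness.

For $1\le d<N$ and $0<\delta\le1$, let $n(N,d,\delta)$ be the least number of subjects with which some procedure finds the graph, with probability at least $2/3$, in every model that has at most $d$ parents per variable and unanimous strength $\delta$ on every edge.

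Two properties of a repertoire control this number. First, call it *complete* if, for each $x$, the constant function $1$ is a linear combination of the functions $a\mapsto W_s(o\mid a)$ with $v(o)=x$.

Second, call $(\pi,g)$ a *mask* if $\pi$ is a strictly positive distribution on $A$ and $g$ is a real function with $\sum_a g(a,x)=1$ for every $x$. Reading $0/0$ as $0$, put

$$J_{s,x}(\pi,g)=\sum_{o:\,v(o)=x}\frac{\big(\sum_a g(a,x)W_s(o\mid a)\big)^2}{\sum_a\pi(a)W_s(o\mid a)} .$$

The *hardness* of the repertoire is

$$H=\inf_{(\pi,g)}\ \max_s\ \sum_x J_{s,x}(\pi,g).$$

To see the idea, let natural values have distribution $\pi$, and multiply a causal effect by $g(a,x)/\pi(a)$. Under a structural intervention this factor averages to one. The sum $\sum_xJ_{s,x}$ measures how much of the squared effect remains visible under setting $s$. Computing $H$ is a convex problem about one variable, in which no graph appears.

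**3. Results.** Constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on the repertoire. Logarithms are natural. We begin with identification.

> **Theorem 1.** If the repertoire is complete, the population distribution of a single experiment determines the graph and the result of every structural experiment, whatever latent variables there are. If it is incomplete, then $n(2,1,\delta)=\infty$ for all sufficiently small $\delta$. (Proof in Appendix.)

The main result gives the cost.

> **Theorem 2.** Let the repertoire be complete. Then $0<H\le1$, and:
>
> (a) For all $N,d,\delta$, a single experiment achieves
> $$n(N,d,\delta)\le C\,d^3\,\frac{\log N}{\delta^2H^{d}} .$$
>
> (b) For every $H_1>H$ there is $b>0$ such that, whenever $\delta\le b^d$,
> $$n(N,d,\delta)\ge\frac1{40\,d^3}\,\frac{\log N}{\delta^2H_1^{d}} .$$
>
> (Proof in Appendix.)

Take $H_1=(1+1/d)H$. For each $d$ and all sufficiently small $\delta$, the bounds then differ by a factor $O(d^6)$, uniformly in $N$. The lower bound covers adaptive sequences of experiments, so adaptivity does not improve the exponential rate.

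An example explains the result. Suppose a binary variable is fairly randomized with probability $h>0$ and is otherwise left alone, and that nobody can tell which happened. As a transformation of the natural value,

$$\text{fair randomization}=\tfrac1h\cdot\textit{on}-\tfrac{1-h}{h}\cdot\textit{off}.$$

We can therefore imitate randomization by giving the *off* subjects negative weight. With the best lottery, each weight has absolute value $(2-h)/h$. Imitating $d$ randomizations multiplies the second moment by $((2-h)/h)^{2d}$.

No cleverer analysis avoids this. Let the natural values of the parents of $Y$ be fair coins to which $Y$ has access through $U$. Put $e_i=1$ if the $i$th parent keeps its natural value and $e_i=-1$ otherwise. The factor $1-2e_i/(2-h)$ has mean $1$ under a structural intervention, but mean $\pm h/(2-h)$ under both available settings. If the effects on $Y$ are multiplied by all $d$ factors, every available experiment sees them shrunk by $(h/(2-h))^d$. The two calculations agree on $H=(h/(2-h))^2$.

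This construction uses latent variables and weak effects. The exponential growth needs neither.

> **Theorem 3.** For any repertoire, $H=1$ if and only if some lottery is structural. If $H<1$, then for all $1\le d<N$ and $\delta\le1/(4d)$,
> $$n(N,d,\delta)\ge c\,e^{cd}/\delta^2,$$
> even if the procedure need only succeed on causally sufficient models. (Proof in Appendix.)

Among binary variables, $d$ edges into one variable cannot all have unanimous strength above $1/d$. Theorem 3 thus reaches within a factor of four of the strongest possible effects.

For single experiments we can also dispense with unanimity. Define

$$H^*=\max_\lambda\ \min_x\ \inf_{(\pi,g)}\ \sum_s\lambda_sJ_{s,x}(\pi,g).$$

> **Theorem 4.** Let the repertoire be complete. Then $0<H^*\le1/q$. If edges are only required to have contextual strength $\delta$, and only single experiments are allowed, both bounds of Theorem 2 hold with $H^*$ in place of $H$. (Proof in Appendix.)

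**4. Discussion.** Hardness ranks the complete repertoires by the exponential rate at which they consume subjects in the search for weak effects. Table 1 gives some values, which are verified in the Appendix.

TABLE 1. Hardness of Some Repertoires

| Setting available besides *off* | $H$ | $H^{-20}$ (with $h=0.9$) |
|---|---|---|
| Fair randomization | $1$ | 1 |
| Inversion ($q=2$) | $1$ | 1 |
| Randomization with success rate $h$, natural value recorded ($q=2$) | $h(2-h)$ | 1.2 |
| Randomization with success rate $h$, success recorded | $h$ | 8.2 |
| Randomization with success rate $h$, only final value recorded | $(h/(2-h))^2$ | 3,062 |
| Raising the value one level, capped at the top | incomplete | not applicable |

Inversion breaks no edge, yet it is as hard as randomization, because a fair coin between inverting and not inverting is a structural lottery. A randomization that silently fails one time in ten looks nearly structural and is exponentially worse. Among complete repertoires, a sample polynomial in $d$, $1/\delta$, and $\log N$ suffices for unanimous edges exactly when a structural lottery exists. Assuming causal sufficiency does not move this boundary.

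Theorem 1 is consistent with Eberhardt and Scheines's example of two confounded graphs that entail the same independencies. Knowing the form of an intervention supplies further constraints. Any complete repertoire separates their graphs, provided the disputed edge has positive contextual strength.

The results have limits. The upper bounds require known rules acting on natural values, so they do not cover arbitrary changes of mechanism. We have not determined the exact rate under causal sufficiency or for strong effects. Some restriction on $\delta$ in Theorem 2(b) is necessary: the Appendix shows that in the third row of Table 1, with $\delta=1/(4d)$, the factor $H^{-d}$ can be reduced to roughly its square root.

Several tools are borrowed. Negative weights appear in Abadie's (2003) treatment of noncompliance. Imitating ideal operations by signed mixtures of noisy ones is standard in quantum error mitigation (Temme, Bravyi, and Gambetta 2017), where exponential lower bounds are also known (Takagi et al. 2022). Lemma 1 is a duality of the kind used in optimal design since Elfving (1952). Finding ancestors before parents follows Kocaoglu, Shanmugam, and Bareinboim (2017) and Bello and Honorio (2018). The proof of Theorem 3 treats the experimenter as the jammer of an arbitrarily varying channel (Blackwell, Breiman, and Thomasian 1960), and produces a failure of overlap like that studied by D'Amour et al. (2021).

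## Appendix: Weights and Proofs

We use two standard results. The minimax theorem (Fan, Glicksberg, and Hoffman 1957) says that finitely many nonnegative convex functions $f_j$ on a convex set satisfy $\inf_z\max_jf_j(z)=\max_\lambda\inf_z\sum_j\lambda_jf_j(z)$, where $\lambda$ ranges over distributions. Hoeffding's (1963) inequality says that a sum of $k$ independent variables in $[-1,1]$ deviates from its mean by at least $\gamma k$ in a given direction with probability at most $e^{-\gamma^2k/2}$.

Fix a lottery $\lambda$. A *weight* is a real function $w(s,o)$. Put

$$K_w(a,x)=\sum_s\sum_{o:\,v(o)=x}\lambda_sW_s(o\mid a)\,w(s,o),\qquad V_w(a)=\sum_{s,o}\lambda_sW_s(o\mid a)\,w(s,o)^2 .$$

The weight *imitates* a distribution $\nu$ on $A$ if $K_w(a,x)=\nu(x)$ for all $a,x$. Its *cost* is $\max_aV_w(a)$. Completeness says precisely that every point mass can be imitated under the uniform lottery.

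> **Lemma 1.** Fix $\lambda$ and a nonempty $B\subseteq A$, and let $\eta=\inf_{(\pi,g)}\sum_s\lambda_s\sum_{x\in B}J_{s,x}(\pi,g)$. Some distribution supported on $B$ can be imitated if and only if $\eta>0$. The least cost of doing so is then $1/\eta$.

*Proof.* Let $\Omega$ consist of the pairs $(s,o)$ with $v(o)\in B$ and $\lambda_sW_s(o\mid a)>0$ for some $a$. Given a positive $\pi$, define on $\Omega$

$$\langle w,w'\rangle=\sum_{(s,o)\in\Omega}\sum_a\pi(a)\lambda_sW_s(o\mid a)\,w(s,o)w'(s,o),\qquad \hat g(s,o)=\frac{\sum_ag(a,v(o))W_s(o\mid a)}{\sum_a\pi(a)W_s(o\mid a)} .$$

Then

$$\|\hat g\|^2=\sum_s\lambda_s\sum_{x\in B}J_{s,x}(\pi,g),\qquad \langle w,\hat g\rangle=\sum_a\sum_{x\in B}g(a,x)K_w(a,x).$$

Also $\|w\|^2\le\sum_a\pi(a)V_w(a)$, with equality if $w$ vanishes outside $\Omega$.

If $w$ imitates a distribution on $B$, then $\langle w,\hat g\rangle=1$ for every mask. Cauchy–Schwarz gives $\eta\cdot\mathrm{cost}(w)\ge1$.

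Conversely, suppose $\eta>0$ and fix a positive $\pi$. Consider the vector space of functions $g$ on $A\times B$ for which $\sum_ag(a,x)$ has the same value $\ell(g)$ for all $x\in B$. By homogeneity, $\eta\,\ell(g)^2\le\|\hat g\|^2$. So $\hat g\mapsto\ell(g)$ is a well-defined linear functional of norm at most $\eta^{-1/2}$. It is represented by some $w$ supported on $\Omega$ with $\|w\|^2\le1/\eta$.

Taking $g$ to be $1$ at $(a,x)$, $-1$ at $(a',x)$, and $0$ elsewhere shows that $K_w(a,x)$ is a number $\nu(x)$ independent of $a$. Taking $g\equiv1/q$ shows that $\sum_x\nu(x)=1$. Let $\mathcal C$ be the affine set of weights supported on $\Omega$ that have these two properties. It does not depend on $\pi$, and we have shown

$$\inf_{w\in\mathcal C}\sum_a\pi(a)V_w(a)\le1/\eta$$

for positive $\pi$. The same follows for any distribution $\pi$ by applying this to $(1-\epsilon)\pi+\epsilon/q$ and letting $\epsilon\to0$.

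By minimax, the infimum of the cost over $\mathcal C$ is at most $1/\eta$. It is attained, since the cost tends to infinity with $w$. Finally, multiply $w(s,o)$ by $\operatorname{sign}\nu(v(o))/\sum_x|\nu(x)|$. This makes $\nu$ a distribution without raising the cost. ∎

Each $J_{s,x}$ is convex in $(\pi,g)$, being a sum of squares of linear functions divided by positive linear functions. Minimax and Lemma 1 therefore give two descriptions:

- $1/H$ is the least cost, over all lotteries, of imitating *some* distribution.
- $1/H^*$ is the least cost at which *every* point mass can be imitated under one lottery.

Completeness thus implies $H,H^*>0$. The mask $g(a,x)=\pi(a)$ has $\sum_xJ_{s,x}=1$ for every $s$, so $H\le1$ and $H^*\le1/q$ for all repertoires.

> **Lemma 2.** Draw the settings of different variables independently. Let $w_i$ be a function of the $i$th draw and record. Put $K_i(a,x)=\mathrm E[w_i\mathbf 1\{x_i=x\}\mid a_i=a]$, where $a_i$ is the natural value, and suppose $\mathrm E[w_i^2\mid a_i=a]\le V_i$ for all $a$. Then $\mathrm E\prod_iw_i^2\le\prod_iV_i$, and
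> $$\mathrm E\Big[\mathbf 1\{\boldsymbol X=\boldsymbol x\}\prod_iw_i\Big]=\mathrm E_U\prod_i\sum_ap_i(a\mid x_{\mathrm{pa}(i)},U)\,K_i(a,x_i).$$

*Proof.* Given $U$, the joint distribution of natural values, draws, and records factors along the graph. Summing out everything except the final values gives the identity. Summing out the variables in reverse causal order gives the inequality. ∎

So a weight imitating $\nu$ acts exactly like a structural intervention with distribution $\nu$. The indicator of *off*, divided by its probability, acts like passive observation. The weight $1$ leaves a variable subject to its lottery.

> **Lemma 3.** Suppose a procedure with $n$ subjects succeeds with probability at least $2/3$ on models $0,\dots,r$ with distinct graphs, where $r\ge1$. Let $P_j$ be the distribution of its data in model $j$. Then
> $$\frac1r\sum_{j=1}^r\mathrm{KL}(P_j\|P_0)\ge\frac{\log(2r)}{10}.$$
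> If the corresponding divergence for one subject is at most $\kappa$ under every choice of settings, then $\mathrm{KL}(P_j\|P_0)\le n\kappa$.

*Proof.* This is Fano's argument. Averaged over $j\ge1$, the probability of returning graph $j$ is at least $2/3$ under $P_j$ and at most $1/(3r)$ under $P_0$. By data processing and convexity, the average divergence is at least $\frac23\log(3r)$ minus the entropy of a coin with bias $2/3$. That entropy is below $0.64$, which gives the first claim. The second is the chain rule, since the rule for choosing settings is the same in every model. ∎

We will also use the fact that the divergence of a coin with bias $p$ from one with bias $p'$ is at most $(p-p')^2/(p'(1-p'))$.

**Theorem 1 (proof).** Suppose the repertoire is complete, and draw all settings independently and uniformly. By Lemma 2 we can compute the distribution that results from setting any variables to any values and observing the rest. Setting all variables but $Y$ reveals $m_Y$, and hence the parents of $Y$.

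Suppose completeness fails at $x_0$. By linear algebra there is a function $g$ with $\sum_ag(a)=1$ and $\sum_ag(a)W_s(o\mid a)=0$ whenever $v(o)=x_0$. Let $U$ be uniform on $A$ and let it be the natural value of $X$. For $\delta\le1/(2q\max|g|)$, give $Y$ natural value $1$ with probability

$$\tfrac12+\delta\,q\,g(U)\,\mathbf 1\{x=x_0\},$$

and $0$ otherwise. Then $m_Y(1\mid x)=\frac12+\delta\mathbf 1\{x=x_0\}$, so $X\to Y$ has unanimous strength $\delta$. Yet given any setting and record of $X$, the natural value of $Y$ is a fair coin. The model without the edge produces identical data. ∎

**Theorem 2(a) (proof).** Choose $\lambda$ and a weight that imitates some $\nu$ at cost $1/H$. For each subject and variable independently, use $\lambda$ with probability $d/(d+1)$ and the uniform lottery otherwise. A weight for either lottery can still be used: multiply it by the indicator that this lottery was chosen and divide by the probability of that choice. We can thus imitate $\nu$ at cost $(1+1/d)/H$, and obtain any point mass or passive observation at cost $O(d)$.

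Take distinct $X,Y$ and a set $\boldsymbol Z$ of at most $d-1$ other variables. Consider the probability that $Y=y$ when $X$ is set to $x$, the members of $\boldsymbol Z$ are independently randomized according to $\nu$, $Y$ is observed passively, and the remaining variables keep their lotteries. By Lemma 2, each subject supplies an unbiased estimate of it with second moment $O(d^2H^{-d})$.

By Chebyshev's inequality, the mean of a batch of $O(d^2H^{-d}\delta^{-2})$ subjects is within $\delta/8$ of the truth with probability at least $3/4$. There are at most $(qN)^{d+1}$ probabilities to estimate. By Hoeffding's inequality and a union bound, the medians over $O(d\log N)$ batches are all within $\delta/8$ with probability at least $2/3$. Assume that they are.

Say that $X$ *acts on $Y$ given $\boldsymbol Z$* if, for some $y$, the estimates for two values of $X$ differ by more than $\delta/2$. Then:

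(i) Each parent of $Y$ acts on $Y$ given the other parents. Indeed, by unanimity the true difference is an average of numbers that are at least $\delta$.

(ii) If $X$ acts on $Y$ given $\boldsymbol Z$, some directed path from $X$ to $Y$ avoids $\boldsymbol Z$. Otherwise the true difference would be zero.

By (ii), we can order the variables so that each precedes all those it acts on. By (i), this is a causal order.

To find the parents of $Y$, start with $\boldsymbol P=\emptyset$. Call $X\notin\boldsymbol P$ a *candidate* if it acts on $Y$ given some $\boldsymbol Z\supseteq\boldsymbol P$. Add the latest candidate to $\boldsymbol P$, and repeat until there is none.

Suppose inductively that $\boldsymbol P$ contains only parents of $Y$. By (i), every parent outside $\boldsymbol P$ is a candidate. By (ii), every candidate is a parent outside $\boldsymbol P$ or an ancestor of one. So the latest candidate is a parent, and the process stops exactly when all parents have been found. ∎

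**Theorem 2(b) (proof).** Choose a mask with $\sum_xJ_{s,x}\le H_1$ for all $s$. Put $R=\max_{a,x}|g(a,x)|/\pi(a)$ and $b=1/(2R)$.

Let $Y=X_N$. The other variables have no parents. Their natural values $a_i$ are drawn independently from $\pi$ and together make up $U$. In model $0$, the natural value of $Y$ is a fair coin on $\{0,1\}$. For each set $T$ of $d$ other variables, model $T$ changes the bias of this coin to

$$\frac12+\delta\,n_T\prod_{i\in T}\frac{g(a_i,x_i)}{\pi(a_i)},\qquad n_T=\#\{i\in T:x_i=1\}.$$

This is a probability, since $\delta dR^d\le d2^{-d}\le\frac12$. Averaging over $U$ with the final values held fixed gives $m_Y(1\mid x_T)=\frac12+\delta n_T$. So all $d$ edges have unanimous strength $\delta$.

Fix the settings $s_i$ of one subject. The records $o_i$ for $i<N$ are independent and have the same distribution in all models. Given these records, the $a_i$ are independent, with probabilities proportional to $\pi(a)W_{s_i}(o_i\mid a)$. In model $T$ the conditional bias of the coin is therefore $\frac12+\Delta$, where

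$$\Delta=\delta\,n_T\prod_{i\in T}\frac{\sum_ag(a,x_i)W_{s_i}(o_i\mid a)}{\sum_a\pi(a)W_{s_i}(o_i\mid a)} .$$

Even if the natural value of $Y$ is revealed, the divergence from model $0$ is at most

$$4\,\mathrm E\Delta^2\le4\delta^2d^2\prod_{i\in T}\sum_xJ_{s_i,x}\le4\delta^2d^2H_1^d .$$

Apply Lemma 3 with $r=\binom{N-1}{d}$. We have $\log(2r)\ge(\log N)/d$, because $2r\ge N$ if $d\le N-2$, and $2^d\ge N$ if $d=N-1$. Hence $4n\delta^2d^2H_1^d\ge(\log N)/(10d)$. ∎

**Theorem 3 (proof).** Under a structural lottery, the weight $1$ imitates a distribution at cost $1$, so $H=1$. Conversely, if $H=1$, some imitating weight has mean $1$ and second moment at most $1$ for every natural value. It then equals $1$ almost surely, so its lottery is structural.

Now suppose no lottery is structural. We build mediators that reliably carry a signal from $X$ to $Y$ under all settings, so that $Y$ can mimic a direct dependence on $X$.

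*A test that no setting defeats.* The convex hull of the matrices $F_s$ is compact and disjoint from the subspace of matrices that do not depend on $a$. Separating the two gives $\mu>0$ and a function $\phi$ with $|\phi|\le1$ such that

$$\sum_a\phi(a,x)=0\ \text{ for all }x,\qquad\sum_{a,x}\phi(a,x)F_s(x\mid a)\ge\mu\ \text{ for all }s.$$

Fix a prime $Q\ge q$ and put $\phi(a,x)=0$ for $q\le a<Q$.

*Keys.* A *key* is a measured variable with no parents and a uniform natural value. No setting makes its final value $x$ constant, for that setting would be structural. Hence there is $\beta<1$ with $|\mathrm E\,\omega^x|\le\beta$ for all settings and all $Q$th roots of unity $\omega\ne1$. By Fourier inversion, the sum modulo $Q$ of at least $L-1$ keys is within $\tau=Q\beta^{L-1}$ of uniform in $\ell_1$ distance, under any settings. Put $\epsilon=1/(2L+4)$ and $\gamma=\epsilon\mu/(4Q)$. Fix $L$ large enough that $\tau\le\gamma$.

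*Blocks.* Let $X$ have no parents and a uniform natural value, and let $t$ indicate that its final value is $1$. A *block* consists of $L$ keys and one mediator, whose parents are these keys and $X$. Let $\sigma$ be the sum of the keys modulo $Q$. The mediator's natural value is chosen by one of the following options:

- For each of its $L+1$ parents, with probability $2\epsilon$, copy that parent.
- With probability $\epsilon$, choose uniformly.
- With probability $\epsilon$, *encode*: take $\sigma$ if $t=1$ and $\sigma<q$, and take $0$ otherwise.

Changing any parent from $0$ to $1$ raises the probability of natural value $1$ by at least $2\epsilon-\epsilon$. So these edges have unanimous strength $\epsilon$.

Let $z$ be the mediator's final value and put $\psi=\phi(\sigma,z)$. Fix all settings and the final value of $X$. Under encoding with $t=1$, we have $\mathrm E\psi\ge\mu/Q-\tau$. In every other case $z$ depends on at most one key. Given that key, $\sigma$ is independent of $z$ and within $\tau$ of uniform, so $|\mathrm E\psi|\le\tau$. Averaging over the options gives

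$$\mathrm E\psi\le\gamma\ \text{ if }t=0,\qquad\mathrm E\psi\ge3\gamma\ \text{ if }t=1.$$

Take $k=\lfloor(d-1)/(L+1)\rfloor$ disjoint blocks. They are independent given $X$ and the settings. Let $t'$ indicate that their values of $\psi$ sum to at least $2\gamma k$. By Hoeffding's inequality, $\mathrm P(t'\ne t)\le e^{-\gamma^2k/2}$ under all settings. This is trivially true when $k=0$.

*The two models.* Let $j$ count the block variables with final value $1$. The natural value of $Y$ is a coin on $\{0,1\}$ with bias

$$\tfrac14+2\delta j+\delta t'\ \text{ in model }0,\qquad\tfrac14+2\delta j+\delta t\ \text{ in model }1.$$

Any remaining variables are isolated. Since $j\le d-1$, both biases lie in $[\frac14,\frac34]$. Both models are causally sufficient, and only model $1$ contains $X\to Y$. Edges into $Y$ have unanimous strength $\delta$. If there are any blocks, then $d\ge L+2$, so $\epsilon\ge\delta$. No variable has more than $d$ parents.

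The divergence for one subject is at most $\frac{16}3\delta^2e^{-\gamma^2k/2}$. Since $L$ and $\gamma$ depend only on the repertoire, Lemma 3 with $r=1$ gives the bound. ∎

**Theorem 4 (proof).** For the upper bound, choose a lottery under which every point mass can be imitated at cost at most $1/H^*$. Repeat the proof of Theorem 2(a), but set $\boldsymbol Z$ to each possible assignment instead of randomizing it. There are still at most $(qN)^{d+1}$ probabilities. Say that $X$ acts on $Y$ given $\boldsymbol Z$ if it does so for some assignment. Then (i) follows from contextual strength, and the rest is unchanged.

For the lower bound, let $H_1>H^*$. Apply minimax to the convex set of finitely supported distributions over triples $(x,\pi,g)$. It yields one such distribution with $\mathrm E\,J_{s,x}(\pi,g)\le H_1$ for every $s$. Let $R$ bound $|g|/\pi$ on its support, and put $b=1/(2R)$.

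Draw a triple $(\xi_i,\pi_i,g_i)$ independently for each $i<N$. Define models as in Theorem 2(b), with $a_i$ drawn from $\pi_i$ and with the bias in model $T$ equal to

$$\frac12+\delta\prod_{i\in T}\mathbf 1\{x_i=\xi_i\}\,\frac{g_i(a_i,x_i)}{\pi_i(a_i)} .$$

Now $m_Y(1\mid x_T)=\frac12+\delta\mathbf 1\{x_T=\xi_T\}$, so every edge has contextual strength $\delta$. The earlier calculation bounds the divergence for one subject by $4\delta^2\prod_{i\in T}J_{s_i,\xi_i}(\pi_i,g_i)$.

In a single experiment the settings are independent of the triples. The expectation of $\mathrm{KL}(P_T\|P_0)$ over the triples is therefore at most $4n\delta^2H_1^d$. The first part of Lemma 3 holds for every draw of the triples, so $4n\delta^2H_1^d\ge(\log N)/(10d)$. ∎

**Table 1 (verification).** The first two rows have structural lotteries. In the last row, final value $0$ arises only from natural value $0$, so completeness fails.

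For each remaining row, with $0<h\le1$, we give a weight that imitates the uniform distribution and a mask that shows its cost to be optimal. The masks have $\pi$ uniform and $g(x,x)=u/q$, with the other entries of $g$ equal to one another. Writing $J_s=\sum_xJ_{s,x}$, we have $J_{\textit{off}}=u^2$.

- *Natural value recorded.* Always use *on*, with weight $1/h$ if the value changed and $1/(2-h)$ if not. The cost is $1/(h(2-h))$. For $u=h$, $J_{\textit{on}}=h(2-h)\ge J_{\textit{off}}$.
- *Success recorded.* Always use *on*, with weight $1/h$ on success and $0$ on failure. The cost is $1/h$. Here $J_{\textit{on}}=(1-h)u^2+h$, and we take $u=0$.
- *Only final value recorded.* Use *on* with probability $1/(2-h)$ and weight $(2-h)/h$, and otherwise *off* with the opposite weight. The cost is $((2-h)/h)^2$. Here $J_{\textit{on}}=((1-h)u+h)^2$, and we take $u=-h/(2-h)$.

The first five repertoires are complete, since multiplying a weight that imitates the uniform distribution by $q\mathbf 1\{v(o)=x\}$ yields one that imitates the point mass at $x$.

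**Strong effects.** Consider the third row with $0<h<1$, $d\ge2$, and $\delta=1/(4d)$. All weights in the proof of Theorem 2(a) can be taken nonnegative. Let $\Pi$ be the product over $\boldsymbol Z$ of the factors $1/h$ or $1/(2-h)$. Replace a subject's estimate by zero whenever $\Pi>\Lambda$, where $\Lambda=H^{-d/2}e^{C\sqrt{d\log d}}$.

After weighting, each factor takes its two values with probability $1/2$, independently and regardless of natural values. So $\log\Pi$ has weighted mean at most $\frac d2\log(1/H)$. For suitable $C$, Hoeffding's inequality bounds the bias caused by the truncation by $\delta/16$. The second moment becomes $O(d^2\Lambda)$, since $\Pi^2\le\Lambda\Pi$ on the retained event. Estimating the truncated means to within $\delta/16$ and proceeding as before gives

$$n\big(N,d,\tfrac1{4d}\big)\le H^{-d/2}\,e^{O(\sqrt{d\log d})}\log N .$$
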